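\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\widehat{\mathcal L}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\title{\textbf{Implicit Bias in Leaky ReLU Networks of Arbitrary Depth\\ on High-Dimensional Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett, Srebro and Hu proved that on nearly orthogonal data, every KKT point of margin maximization for a two-layer leaky ReLU network with a fixed output layer has rank at most two and a linear decision boundary. We extend this theorem to fully-connected networks of any depth and any hidden widths of at least two, with all layers trained and any slope $\gamma\in(0,1)$. At every global max-margin solution, and at every KKT point whose margin is close enough to the maximum, each weight matrix has rank at most two, every example lies on the margin, and the network classifies every input exactly as the product of its weight matrices does. For fixed depth and slope, our assumption on the data holds for $n$ Gaussian inputs in dimension $d=\Omega(n\log n)$. Some restriction on the KKT point is necessary: from depth three on, even orthonormal data admit KKT points that have a nonlinear decision boundary and a constant fraction of the maximum margin.
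\end{abstract}

\section{Introduction}

Once gradient flow on a homogeneous network fits its training data, it converges in direction to a Karush--Kuhn--Tucker (KKT) point of a margin-maximization problem \cite{LL20,JT20}. That problem is posed in parameter space, and it is usually hard to say which classifiers its solutions compute. Frei et al.\ \cite[Theorem 3.2]{FVBSH23} found a setting with a complete answer. Take a two-layer network with activation $\phi(t)=\max\{t,\gamma t\}$ and fixed output weights, and suppose that the $n$ inputs satisfy
\begin{equation}\label{eq:old}
R_{\min}^2\ \ge\ 3\gamma^{-3}\,(R_{\max}/R_{\min})^2\, n\max_{i\ne k}|\ip{x_i}{x_k}|,
\end{equation}
where $R_{\min}$ and $R_{\max}$ are the smallest and largest input norms. Then every KKT point has only two distinct neurons and a linear decision boundary.

This paper asks whether that structure survives in a deep network with all layers trained,
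\[ f(x;\theta)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big). \]
The two-layer proof relies on each neuron being assigned to a class by the sign of its single outgoing weight. In a deep network a neuron has many outgoing weights, whose signs are learned. Moreover, the inputs to the later layers are far from orthogonal.

We show that margin maximization produces such an assignment by itself. At every KKT point with nearly optimal margin, the hidden neurons split into two groups so that weights within a group are nonnegative and weights between the groups are nonpositive. We call this property \emph{sign consistency}. We then show that at a sign-consistent KKT point every hidden layer has at most two neurons up to scaling, and
\[ \sign f(x;\theta)=\sign(W_L\cdots W_1x)\qquad\text{for all }x\in\R^d . \]
These conclusions are exact, and the tolerance on the margin depends only on $L$ and $\gamma$. Two-layer networks are always sign-consistent, so the result of Frei et al.\ is the case $L=2$. Our assumption on the data does not involve $R_{\max}/R_{\min}$. For Gaussian inputs it holds when $d=\Omega(n\log n)$, whereas \eqref{eq:old} asks for $d=\Omega(n^2\log n)$.

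Finally, we show that a statement about \emph{all} KKT points is available only at depth two. At every larger depth there are KKT points with a nonlinear decision boundary.

\subsection*{Related work}

\paragraph{Two-layer leaky ReLU networks.}
Sarussi et al.\ \cite{SBG21} observed that two clusters of neurons give a linear decision boundary, and derived the clustering from an assumption on the training trajectory. Lyu et al.\ \cite{LLWA21} obtained linear classifiers for symmetric data. The theorem of \cite{FVBSH23} was applied to benign overfitting in \cite{FVBS23}. Versions for gradient descent are due to Kou et al.\ \cite{KCG23} and to Hashimoto \cite{Has26}, who also treats positively correlated mixture data. Karhadkar et al.\ \cite{KGMMN24} proved benign overfitting for $d=\Omega(n)$ through approximate margin maximization, without determining the rank or the decision boundary. All of these results concern one hidden layer.

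\paragraph{Low rank in deep networks.}
In deep linear networks every layer tends to rank one \cite{JT19}. For deep ReLU networks, Timor et al.\ \cite{TVS23} bounded an average over the layers of the ratio between Frobenius and spectral norms at global max-margin solutions. Ergen and Pilanci \cite{EP21} found optimal weights for sums of parallel ReLU subnetworks on exactly whitened data. KKT points need not be optimal in general \cite{VSS22}.

\paragraph{Deep neural collapse.}
The closest result for deep networks is that of S\'uken\'ik et al.\ \cite{SML23}. They determined the global optima of a deep ReLU model with unconstrained features, two balanced classes and the regularized square loss. We borrow their reduction to one example per class. As in their work and in Jacot et al.\ \cite{JGHG22}, we express the cost of a layer through Gram matrices. The optimal ReLU features are nonnegative and orthogonal, and are found explicitly. With a leaky activation the two classes interact in every layer, so we use a comparison argument that does not identify the optimum. We also treat KKT points that are not optimal and inputs that are not exactly orthogonal.

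\paragraph{Support vectors in high dimension.}
For linear classifiers on Gaussian data, all examples become support vectors at dimension of order $n\log n$ \cite{HMX21,ASH21}. Our treatment of random data uses a leave-one-out argument in the spirit of those papers.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Inequalities, absolute values, the product $\odot$, and the maps $[t]^\pm=\max\{\pm t,0\}$ act entrywise. The indicator vector of a set $J$ is $\one_J$. The data are $(x_i,y_i)\in(\R^d\setminus\{0\})\times\{\pm1\}$ for $i\in[n]$, and both labels are assumed to occur. For a class $c\in\{+,-\}$ we put $I_c=\{i:y_i=c\}$, and $\Pi_c$ is the coordinate projection of $\R^n$ onto $I_c$.

\paragraph{Neural networks.}
Fix $L\ge2$ and $\gamma\in(0,1)$, and put
\[ \beta=\gamma^{L-1},\qquad K=L/\beta . \]
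A network $\theta=(W_1,\dots,W_L)$ has $W_\ell\in\R^{m_\ell\times m_{\ell-1}}$, with $m_0=d$ and $m_L=1$. Its pre-activations are $h^1(x)=W_1x$ and $h^{\ell+1}(x)=W_{\ell+1}\phi(h^\ell(x))$, and $f(x;\theta)=h^L(x)$. The pre-activation of a hidden neuron $j$ is $h_j(x)$. The \emph{normalized margin} is
\[ \tau(\theta)=\frac{\min_i y_if(x_i;\theta)}{\prod_\ell\|W_\ell\|_F}, \]
and $\tau^*$ is its supremum over depth-$L$ networks of all widths.

\paragraph{Gradient flow.}
Let $\psi$ be the exponential or the logistic loss, and let $\loss(\theta)=\frac1n\sum_i\psi(y_if(x_i;\theta))$. Gradient flow is a solution of $\dot\theta\in-\partial^\circ\loss(\theta)$, where $\partial^\circ$ is the Clarke subdifferential (Appendix~\ref{app:kkt}).

\section{Asymptotic Analysis at Arbitrary Depth}

We study the problem
\begin{equation}\label{eq:P}
\min_\theta\ \frac12\sum_{\ell=1}^L\|W_\ell\|_F^2\qquad\text{s.t.}\qquad y_if(x_i;\theta)\ge1\quad\text{for all }i\in[n].
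\end{equation}
Its connection with training is the following known result.

\begin{theorem}[\cite{LL20,JT20}]\label{thm:known}
Suppose gradient flow satisfies $\loss(\theta(t_0))<\log(2)/n$. Then the loss tends to zero and $\theta(t)$ converges in direction to a KKT point of \eqref{eq:P}. The smoothed margin $\tilde\tau(\theta)=L^{L/2}\psi^{-1}(n\loss(\theta))/\|\theta\|^L$ is nondecreasing along the flow for $t\ge t_0$.
\end{theorem}

Our main theorem uses one definition for the data and one for the network.

\begin{definition}\label{def:orth}
The data are \emph{$\eps$-orthogonal} if there is a vector $r\in(0,\infty)^n$ for which the matrix $E=(r_ir_ky_iy_k\ip{x_i}{x_k})_{i,k}-I$ satisfies $\|E\|_2\le\eps$ and
\[ |E\Pi_{c_1}E\Pi_{c_2}\cdots E\Pi_{c_k}r|\le\eps^kr\qquad\text{for all }k\ge1\text{ and }c_1,\dots,c_k\in\{+,-\}. \]
\end{definition}

Here $r_i$ plays the role of $1/\|x_i\|$. Lemma~\ref{lem:data} below gives two simple sufficient conditions.

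\begin{definition}
A network is \emph{sign-consistent} if its hidden neurons can be given signs $\sigma_j\in\{\pm1\}$ such that, with the sign $+1$ for the output neuron, $\sigma_k(W_\ell)_{kj}\sigma_j\ge0$ for all entries of $W_2,\dots,W_L$.
\end{definition}

This says that the signed graph of the weights above the first layer is balanced in the sense of Harary \cite{Har53}. It places no condition on $W_1$, and it always holds for $L=2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds with $\eps_0=(1-\gamma)K^{-C_0}$. Let the widths be arbitrary, and assume one of these two conditions.
\begin{itemize}
\item[(a)] $\theta$ is a sign-consistent KKT point of \eqref{eq:P}, or of \eqref{eq:P} with $W_L$ held fixed. The data either satisfy $R_{\min}^2\ge3\beta^{-3}n\max_{i\ne k}|\ip{x_i}{x_k}|$ or are $\frac{\beta^6}{30L}$-orthogonal.
\item[(b)] $\theta$ is a KKT point of \eqref{eq:P} with $\tau(\theta)\ge(1-\eps_0)\tau^*$. The data are $\eps_0$-orthogonal.
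\end{itemize}
Then $\theta$ is sign-consistent, with signs $\sigma_j$ for which the following hold.
\begin{enumerate}
\item Every example lies on the margin: $y_if(x_i;\theta)=1$.
\item In each hidden layer, the rows of $W_\ell$ that have the same sign $\sigma_j$ are nonnegative multiples of one vector. In particular, $\rank(W_\ell)\le2$ for every $\ell$.
\item Every hidden neuron $j$ with a nonzero row satisfies $\sigma_jy_ih_j(x_i)>0$ for all $i$.
\item With $W_2,\dots,W_L$ held fixed, $W_1$ is the only KKT point and the only global optimum of \eqref{eq:P}. It solves the strictly convex quadratic program obtained by giving neuron $j$ the slope $1$ on examples with $y_i=\sigma_j$ and the slope $\gamma$ on the others.
\item Let $z=(W_L\cdots W_1)^\top$. Then $\sign f(x;\theta)=\sign(z^\top x)$ for every $x\in\R^d$.
\item We have $y_iz^\top x_i\ge1$ for all $i$, and $\|z\|\le\beta^{-1}\|z^*\|$, where $z^*$ is the shortest vector satisfying these $n$ inequalities.
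\end{enumerate}
Moreover, for $\eps_0$-orthogonal data, $\tau^*$ is attained with two neurons per hidden layer. Hence, if all hidden widths are at least two, every global optimum of \eqref{eq:P} satisfies (b) and items 1--6.
\end{theorem}

For $L=2$ with a fixed output layer, case (a) covers every KKT point, and its first data condition is \eqref{eq:old} without the factor $(R_{\max}/R_{\min})^2$. Frei et al.\ state item 6 with a different constant. They derive it from the two-layer forms of items 3 and 4 alone, so it remains valid here when $L=2$. At larger depths, sign consistency is the exact criterion, since any KKT point of \eqref{eq:P} that satisfies item 3 is sign-consistent (see the end of Appendix~\ref{app:a}). Case (b) assumes nothing about the signs or the activation pattern.

The proof is in Appendices~\ref{app:a} and~\ref{app:b}, and its outline is as follows. In case (a), a contraction argument shows that the labels determine the activation pattern. Each neuron then solves a $2\times2$ eigenvector equation, which leaves one direction for each sign. Case (b) is reduced to (a) in three stages.
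First, we consider two orthonormal inputs with opposite labels. If the neurons whose two pre-activations have the same sign carry substantial weight, we rebuild the network layer by layer with a larger margin.
Second, we deduce that a nearly optimal network is close in Frobenius norm to a sign-consistent one.
Third, we show that at a KKT point every nonzero neuron, however small, is close to the leading singular pair of a positive operator. This makes the approximate sign consistency exact.

The next lemma, proved in Appendix~\ref{app:data}, shows when the assumption on the data holds.

\begin{lemma}\label{lem:data}
Let $\eps\in(0,1)$ and $n\ge2$.
\begin{enumerate}
\item If $n\max_{i\ne k}|\ip{x_i}{x_k}|\le\eps R_{\min}^2$, then the data are $\eps$-orthogonal with $r_i=1/\|x_i\|$, and moreover $|E|r\le\eps r$.
\item Let the pairs $(x_i,y_i)$ be independent, with $x_i\sim\mathsf N(0,\Gamma)$ and with $y_i$ depending arbitrarily on $x_i$. If $\tr\Gamma/\|\Gamma\|_2\ge C\eps^{-2}n\log n$ for a large absolute constant $C$, then the data are $\eps$-orthogonal with probability at least $1-n^{-10}$.
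\end{enumerate}
\end{lemma}

We return to gradient flow. Whenever $\loss<\log(2)/n$, the AM--GM inequality gives $\tilde\tau\le\tau$. Along large multiples of a global optimum, $\tilde\tau$ tends to the normalized margin of that optimum. Theorems~\ref{thm:known} and~\ref{thm:main} therefore give the following.

\begin{corollary}
Let the data be $\eps_0$-orthogonal. Suppose that at some time, gradient flow on all layers has $\loss<\log(2)/n$ and $\tilde\tau\ge(1-\eps_0)\tau^*$. Then it converges in direction to a network satisfying items 1--6. If all hidden widths are at least two, the hypothesis holds on a nonempty open set of initializations.
\end{corollary}

\section{Nonlinear KKT Points from Depth Three On}

The restrictions on $\theta$ in Theorem~\ref{thm:main} cannot be dropped, however close to orthogonal the inputs are. Nor can $1-\eps_0$ be replaced by an arbitrary positive constant.

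\begin{theorem}\label{thm:neg}
Let $L\ge3$, $m_1\ge2$ and $m_2\ge4$. Suppose the data are $\frac12$-orthogonal and each label occurs at least twice. Then \eqref{eq:P} has a KKT point $\theta$ such that $\{x:f(x;\theta)>0\}$ is not convex and
\[ \tau(\theta)\ge\tfrac17(1-\gamma)\gamma^{L-2}\,\tau^* . \]
If $m_1=2$, this point is a local optimum, and from a nonempty open set of initializations gradient flow converges in direction to a network whose positive region is not convex.
\end{theorem}

The obstruction is topological. If the first layer sends four examples to the plane so that their labels alternate around the origin, then no continuous motion can untangle them while keeping them correctly classified. The proof is in Appendix~\ref{app:neg}.

\section{Conclusion}

On high-dimensional data, the max-margin leaky ReLU network has rank at most two in every layer and a linear decision boundary, whatever its depth. Depth does change the set of KKT points: they all have this form at depth two, but not at any larger depth.

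Three questions remain open. We have not shown that gradient flow from a random initialization reaches a point satisfying (a) or (b) when $L\ge3$. Our constants deteriorate exponentially with $L$, and we do not know whether they must. Finally, item 4 gives uniqueness of the first layer given the others, and we do not know whether the whole optimum is unique up to splitting and permuting neurons.

\appendix

\section{Preliminaries on the KKT Conditions}\label{app:kkt}

For a locally Lipschitz function $g$, the set $\partial^\circ g(\theta)$ is the convex hull of all limits of gradients taken at points tending to $\theta$. A feasible $\theta$ is a KKT point of \eqref{eq:P} if $\theta\in\sum_i\lambda_iy_i\partial^\circ f(x_i;\theta)$ for some $\lambda_i\ge0$ that vanish at slack constraints. If some layers are fixed, this condition refers to the remaining ones. In both cases homogeneity implies that local optima are KKT points \cite[Appendix C]{LL20}.

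\paragraph{Patterns.}
A \emph{pattern} $S$ gives each hidden neuron a slope $s_j\in\{\gamma,1\}$, and $S^\ell$ is the diagonal matrix of the slopes in layer $\ell$. It is \emph{admissible} for example $i$ if $\phi(h_j(x_i))=s_jh_j(x_i)$ for all $j$. Near $\theta$, the function $f(x_i;\cdot)$ is a continuous selection of the polynomials $W_LS^{L-1}\cdots S^1W_1x_i$ with $S$ admissible at $\theta$. Its Clarke subdifferential therefore lies in the convex hull of their gradients \cite[Section 4.3]{Sch12}. So a KKT point comes with a probability distribution on the admissible patterns of each example. We write $\E_i$ for the corresponding expectation.

\paragraph{Signed coordinates.}
Let $r$ and $E$ be as in Definition~\ref{def:orth} or Lemma~\ref{lem:data}(1). Given any signs $\sigma_j$, let $\Sigma_\ell$ be the diagonal matrix of the signs in layer $\ell$, with $\Sigma_0=I$ and $\Sigma_L=1$. Put
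\[ V_\ell=\Sigma_\ell W_\ell\Sigma_{\ell-1},\quad q_i^0=r_iy_ix_i,\quad p_i^\ell=r_iy_i\Sigma_\ell h^\ell(x_i),\quad q_i^\ell=r_iy_i\Sigma_\ell\phi(h^\ell(x_i)). \]
Sign consistency with these signs means $V_2,\dots,V_L\ge0$. The vectors $q_i^0$ have Gram matrix $I+E$. We have $p_i^\ell=V_\ell q_i^{\ell-1}$, and $q_i^\ell=S^\ell p_i^\ell$ for every admissible $S$. Define the backward vectors
\[ \delta^L(S)=1,\qquad\delta^\ell(S)=S^\ell V_{\ell+1}^\top\delta^{\ell+1}(S),\qquad\delta_i^\ell=\E_i\,\delta^\ell(S), \]
so that $p_i^L=\ip{\delta_i^\ell}{p_i^\ell}$ for every $\ell$. After dividing the $i$-th multiplier by $r_i$, the KKT conditions give
\begin{equation}\label{eq:kkt}
V_\ell=\sum_i\lambda_i\,\delta_i^\ell(q_i^{\ell-1})^\top\ \text{ for each trained layer},\qquad p_i^L\ge r_i,\qquad\lambda_i(p_i^L-r_i)=0 .
\end{equation}

For a hidden neuron $j$ in layer $\ell$, let $v_j$ be its row in $V_\ell$ and $u_j$ its column in $V_{\ell+1}$. Let $p_{ji},q_{ji},\delta_{ji}$ be its coordinates in $p_i^\ell,q_i^\ell,\delta_i^\ell$, and let $J_j=\{i:p_{ji}\le0\}$. The \emph{standard pattern} $S_c$ of class $c$ has $s_j=1$ if $\sigma_j=c$ and $s_j=\gamma$ otherwise. If $i\notin J_j$, then every pattern admissible for $i$ agrees with $S_{y_i}$ at $j$.

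When all layers are trained, taking inner products in \eqref{eq:kkt} gives the usual balance identities (cf.\ \cite{DHL18}):
\begin{equation}\label{eq:bal}
\|V_\ell\|_F^2=\sum_i\lambda_ip_i^L,\qquad\|v_j\|^2=\|u_j\|^2=\sum_i\lambda_i\delta_{ji}p_{ji}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main} under Condition (a)}\label{app:a}

In this appendix $V_2,\dots,V_L\ge0$, and $\bar\delta=(V_L\cdots V_2)^\top$. Feasibility implies $\bar\delta\ne0$. We begin with a lemma that uses stationarity only in the first layer.

\begin{lemma}\label{lem:first}
Suppose the data are as in (a), and \eqref{eq:kkt} holds with only the first layer trained. Then for every $i$ we have $\lambda_i>0$ and $\delta_i^1=\delta^1(S_{y_i})$, and $p_{ji}>0$ for every first-layer neuron $j$ with $\bar\delta_j>0$.
\end{lemma}

\begin{proof}
A \emph{path} runs from a first-layer neuron to the output along positive weights, and its weight is their product. Thus $\bar\delta_j$ is the total weight of the paths from $j$. Rescaling $V_1$, $V_L$ and $\lambda$, we may assume $\|\bar\delta\|=1$. First-layer neurons with $\bar\delta_j=0$ have $v_j=0$. In this proof $j$ ranges over the other first-layer neurons, and $\av$ is the average over $j$ with weights $\bar\delta_j^2$.

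Write $\delta_{ji}=\bar\delta_jt_{ji}$ and $\delta^1(S_{y_i})_j=\bar\delta_jt^*_{ji}$. Both $t_{ji}$ and $t^*_{ji}$ are averages of products of $L-1$ slopes along the paths from $j$, so they lie in $[\beta,1]$. Put $w_j=E(\lambda\odot t_j)\in\R^n$. Then
\begin{equation}\label{eq:lam}
p_{ji}=\bar\delta_j(\lambda_it_{ji}+w_{ji}),\qquad\lambda_i=\frac{[r_i-\av(t_{ji}w_{ji})]^+}{\av(t_{ji}^2)} .
\end{equation}
The first identity is stationarity. The second holds because $p_i^L=\lambda_i\av(t_{ji}^2)+\av(t_{ji}w_{ji})$ is at least $r_i$, with equality unless $\lambda_i=0$.

It suffices to prove $\lambda_i>0$ and $p_{ji}>0$. Indeed, positivity then propagates along every path, so all slopes on paths are standard.

\smallskip\noindent\textbf{Case 1: $R_{\min}^2\ge3\beta^{-3}n\max_{i\ne k}|\ip{x_i}{x_k}|$.}
We bound the multipliers as in \cite{FVBSH23}, but relative to $r$. Here $|E|r\le\beta^3r/3$. Let $M=\max_i\lambda_i/r_i$, so that $|w_{ji}|\le\beta^3Mr_i/3$. By \eqref{eq:lam}, $\beta^2M\le1+\beta^3M/3$, and hence $M<3/(2\beta^2)$. Therefore $|w_{ji}|<\beta r_i/2$. Now \eqref{eq:lam} gives first $\lambda_i>r_i/2$ and then $p_{ji}>0$.

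\smallskip\noindent\textbf{Case 2: the data are $\eps$-orthogonal with $\eps=\beta^6/(30L)$.}
We compare $\lambda$ with the multipliers that the standard patterns would produce. Since $t^*_{ji}$ depends on $i$ only through $y_i$, we may define $B_{y_iy_k}=\av(t^*_{ji}t^*_{jk})\in[\beta^2,1]$. Set
\[ \lambda^*=\sum_{k\ge0}(-1)^k\sum_{c_0,\dots,c_k}\frac{B_{c_0c_1}\cdots B_{c_{k-1}c_k}}{B_{c_0c_0}\cdots B_{c_kc_k}}\ \Pi_{c_0}E\Pi_{c_1}\cdots E\Pi_{c_k}r,\qquad w_j^*=E(\lambda^*\odot t_j^*). \]
By Definition~\ref{def:orth} the series converges, and
\[ |\lambda_i^*|\le\beta^{-2}\sum_{k\ge0}(2\eps/\beta^2)^kr_i\le2\beta^{-2}r_i,\qquad|w_{ji}^*|\le\sum_{k\ge1}(2\eps/\beta^2)^kr_i\le\beta^2r_i/4 . \]
It is the Neumann series for the system $B_{y_iy_i}\lambda_i^*+\sum_kB_{y_iy_k}E_{ik}\lambda_k^*=r_i$. Hence
\begin{equation}\label{eq:lamstar}
\lambda_i^*=\frac{r_i-\av(t^*_{ji}w^*_{ji})}{\av((t_{ji}^*)^2)}>0 .
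\end{equation}
Let $\xi_j=|w_j-w_j^*|$ and $\Xi=\max_j\|\xi_j\|$. We will show that $\Xi=0$. By \eqref{eq:lam},
\begin{equation}\label{eq:lamlow}
\lambda_i\ge\tfrac34r_i-\av(\xi_{ji}).
\end{equation}

Let $k$ be a hidden neuron that lies on a path, in layer $\ell$ say. Let $\av_k$ be the average over $j$ with weights proportional to $(V_\ell\cdots V_2)_{kj}\bar\delta_j$, where the empty product is the identity. Expanding $p_{ki}$ in terms of the first layer shows that it is at least a positive multiple of $\beta^2\lambda_i-\av_k|w_{ji}|$. With \eqref{eq:lamlow}, every $i\in J_k$ thus satisfies $\beta^2r_i/2\le\av(\xi_{ji})+\av_k(\xi_{ji})$. The triangle inequality gives
\begin{equation}\label{eq:J}
\|r\odot\one_{J_k}\|\le4\beta^{-2}\Xi .
\end{equation}
Next, $|t_{ji}-t^*_{ji}|$ is at most the average, over the paths from $j$, of the number of hidden neurons $k$ on the path with $i\in J_k$. So
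\[ \|r\odot(t_j-t_j^*)\|\le\Theta:=4L\beta^{-2}\Xi . \]
Subtracting \eqref{eq:lamstar} from \eqref{eq:lam}, we get
\[ \beta^2|\lambda_i-\lambda_i^*|\le\av(\xi_{ji})+\big(\tfrac14+4\beta^{-2}\big)\,r_i\av|t_{ji}-t^*_{ji}| . \]
Since $\Xi\le\Theta/8$, this yields $\|\lambda-\lambda^*\|\le5\beta^{-4}\Theta$. Therefore
\[ \Xi\le\eps\max_j\|\lambda\odot t_j-\lambda^*\odot t_j^*\|\le7\eps\beta^{-4}\Theta=\tfrac{28}{30}\,\Xi . \]
Thus $\Xi=0$, and the claims follow from \eqref{eq:lamlow} and \eqref{eq:J}.
\end{proof}

\paragraph{Items 1 and 4.}
Item 1 follows from $\lambda_i>0$. By Lemma~\ref{lem:first}, any first layer that satisfies \eqref{eq:kkt} also satisfies the KKT conditions of
\begin{equation}\label{eq:qp}
\min_V\ \tfrac12\|V\|_F^2\qquad\text{s.t.}\qquad\ip{\delta^1(S_{y_i})}{Vq_i^0}\ge r_i\quad\text{for all }i .
\end{equation}
This program is strictly convex, so there is only one such first layer. With $W_2,\dots,W_L$ fixed, a global optimum of \eqref{eq:P} exists and is a KKT point. It must therefore be $W_1$.

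\paragraph{Item 3.}
Call a hidden neuron \emph{live} if it is joined to the output by a chain of positive weights. Each hidden layer contains one. Live neurons have $\delta_{ji}>0$ for all $i$. The others have $\delta_{ji}=0$, and so have zero rows. By Lemma~\ref{lem:first}, $q_i^1$ is positive on live neurons and zero elsewhere. If the same is true in layer $\ell-1$, then a live neuron $j$ in layer $\ell$ has
\[ p_{ji}=\sum_k\lambda_k\delta_{jk}\ip{q_k^{\ell-1}}{q_i^{\ell-1}}>0 . \]
Induction proves item 3. It also follows that $\delta^\ell(S)=\delta^\ell(S_{y_i})$ whenever $S$ is admissible for $i$.

\paragraph{Item 2.}
Fix a hidden layer $\ell$ and a sign $\sigma$. Put $\delta_c=\delta^{\ell+1}(S_c)$ and
\[ \zeta_\sigma=\sum_{i\in I_\sigma}\lambda_iq_i^{\ell-1},\qquad\zeta_{-\sigma}=\gamma\sum_{i\in I_{-\sigma}}\lambda_iq_i^{\ell-1}. \]
For a live neuron $j$ of sign $\sigma$ in this layer, \eqref{eq:kkt} gives $v_j=b_+\zeta_++b_-\zeta_-$, where $b_c=\ip{u_j}{\delta_c}>0$. It suffices to show that the direction of $b=(b_+,b_-)$ does not depend on $j$.

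If $\ell=L-1$, then $b_+=b_-$. Otherwise layer $\ell+1$ is trained, so $u_j=\sum_c\ip{v_j}{\zeta_c}\delta_c$. Hence $b=BZb$, where $B$ and $Z$ are the Gram matrices of $\delta_\pm$ and $\zeta_\pm$. The solutions of this equation lie on a line unless $BZ=I$. If $BZ=I$, then the cosine between $\zeta_+$ and $\zeta_-$ is minus the cosine between $\delta_+$ and $\delta_-$. The latter cosine is at least $\beta$, because $\delta_c\ge\beta\delta_{-c}\ge0$. The former is nonnegative for $\ell\ge2$, and is at least $-\|E\|_2/(1-\|E\|_2)\ge-\beta/2$ for $\ell=1$. So $BZ\ne I$.

\paragraph{Item 5.}
We iterate the two-layer observation of \cite{SBG21}. Let $a_\ell=(W_L\cdots W_{\ell+1})^\top$, so that $\sigma_j(a_\ell)_j\ge0$. Fix $x$, and put $H_c=\sum_{j:\sigma_j=c}|(a_\ell)_j|\,h_j(x)$, where the sum is over layer $\ell$. By item 2 the terms of each sum have a common sign. Hence
\[ a_\ell^\top\phi(h^\ell(x))=\phi(H_+)-\phi(H_-). \]
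Since $\phi$ is strictly increasing, this has the sign of $H_+-H_-=a_\ell^\top h^\ell(x)$. That quantity equals $a_{\ell-1}^\top\phi(h^{\ell-1}(x))$ if $\ell\ge2$, and $z^\top x$ if $\ell=1$. Descending from $\ell=L-1$ proves the claim.

\paragraph{Item 6.}
As $p_i^1\ge0$, we have $r_iy_iz^\top x_i=\ip{\bar\delta}{p_i^1}\ge\ip{\delta_i^1}{p_i^1}=r_i$. The matrix $\bar\delta(z^*)^\top/(\beta\|\bar\delta\|^2)$ is feasible for \eqref{eq:qp}. Hence $\|z\|\le\|\bar\delta\|\|V_1\|_F\le\|z^*\|/\beta$. This completes case (a).\qed

\medskip
For the converse mentioned after the theorem, suppose a KKT point of \eqref{eq:P} satisfies item 3. Then $q_i^\ell\ge0$ in all hidden layers. By \eqref{eq:kkt} we obtain in turn $V_L\ge0$, $\delta_i^{L-1}\ge0$, and so on down to $V_2\ge0$.

\section{Proof of Theorem~\ref{thm:main} under Condition (b)}\label{app:b}

We prove that $\theta$ is sign-consistent. Case (a) then applies, because $\eps_0\le\beta^6/(30L)$ for large $C_0$. Section~\ref{sec:two} treats two examples. Section~\ref{sec:near} deduces approximate sign consistency, and Section~\ref{sec:exact} makes it exact. Section~\ref{sec:width} proves the last assertion of the theorem.

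\subsection{A comparison inequality for two examples}\label{sec:two}

Let $e_+,e_-$ be an orthonormal basis of $\R^2$, labelled $+$ and $-$. Fix $\omega_\pm>0$ with $\omega_+^2+\omega_-^2=1$. A \emph{unit network} is a depth-$L$ network on $\R^2$ with $\|W_\ell\|_F\le1$ for all $\ell$. Its \emph{value} is $\min_c\,cf(e_c)/\omega_c$. Let $\Phi$ be the supremum of the value over unit networks of all widths. A chain of single neurons with first row $\omega_+e_+-\omega_-e_-$ shows that $\Phi\ge\beta$.

\begin{lemma}\label{lem:two}
Suppose a unit network has value at least $\Phi/\sqrt{1+\xi}$, where $0\le\xi\le1/(4L)$. Then every hidden layer $\ell$ satisfies
\[ D_\ell:=\sum_{j\text{ in layer }\ell}[h_j(e_+)h_j(e_-)]^+\ \le\ 2\gamma^{-2}\sqrt{L\xi/(1-\gamma)} . \]
\end{lemma}

\begin{proof}
Suppose both pre-activations of a neuron are nonpositive. To \emph{flip} it, multiply its row by $-\gamma$ and its outgoing column by $-1$. This negates its two outputs and leaves the next layer's pre-activations unchanged. Flip every neuron with two negative pre-activations. Each $D_\ell$ keeps at least a fraction $\gamma^2$ of its value. So we may assume that no such neuron exists, and prove the bound without the factor $\gamma^{-2}$.

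Let $P_\ell$ be the Gram matrix of the pair $(c\,h^\ell(e_c))_{c=\pm}$, and $F_\ell$ that of $(c\,\phi(h^\ell(e_c)))_{c=\pm}$, with $F_0=I$. All Gram matrices in this proof include the signs $c$ in this way. We have $\tr P_\ell\le1$ and $(F_\ell)_{cc}\le1$. For such a matrix $F$, put $\cos F=F_{+-}/\sqrt{F_{++}F_{--}}$. Since $f(e_+)>0>f(e_-)$ and the later layers are positively homogeneous, the diagonal entries are positive and $\cos F>-1$. Define $\rho(F)\ge0$ and a matrix $F^\sharp$ by
\[ \tanh\rho(F)=[\cos F]^-,\qquad F^\sharp_{cc}=\frac{F_{cc}}{\cosh\rho(F)},\qquad F^\sharp_{+-}=[F_{+-}]^+ . \]
Thus $F^\sharp=F$ if $\cos F\ge0$, and $F^\sharp$ is diagonal otherwise. We build a better network whose Gram matrices dominate the $F_\ell^\sharp$.

\smallskip\noindent\textbf{Step 1: the linear map.}
Write $F=F_{\ell-1}$, $P=P_\ell$, $\rho=\rho(F)$ and $\rho'=\rho(P)$. We claim that any pair with Gram matrix $F^\sharp$ can be mapped to any pair with Gram matrix $P^\sharp$ by a matrix of squared Frobenius norm at most $1/\cosh(\rho-\rho')$.

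If $\rho=\rho'=0$, compose $W_\ell$ with partial isometries. Otherwise $F$ is invertible, since $\cos F=1$ would force $\cos P=1$. The least squared norm of a map between pairs with Gram matrices $F$ and $P$ is then $\tr(F^{-1}P)$. With $a=P_{++}/F_{++}$ and $b=P_{--}/F_{--}$, we get
\[ 1\ge\tr(F^{-1}P)=\frac{a+b-2\sqrt{ab}\,\cos F\cos P}{1-\cos^2F}. \]
If $\cos F<0$, the right side is at least
\[ (a+b)(1-\tanh\rho\tanh\rho')\cosh^2\rho=\cosh(\rho-\rho')\,(a+b)\frac{\cosh\rho}{\cosh\rho'}=\cosh(\rho-\rho')\tr\big((F^\sharp)^{-1}P^\sharp\big). \]
If $\cos F\ge0>\cos P$, then $\rho=0$, and the right side is at least
\[ \frac{a+b}{1-\cos^2F}=\cosh(\rho')\tr\big((F^\sharp)^{-1}P^\sharp\big). \]
This proves the claim.

\smallskip\noindent\textbf{Step 2: the activation.}
Let $\ell<L$, $D=D_\ell$ and $\rho''=\rho(F_\ell)$. Call a neuron with pre-activations $(h_+,h_-)$ \emph{good} if $h_+h_-\le0$. The other neurons have $h_+,h_->0$. Let $T$ be the sum of $|h_+h_-|$ over the good neurons. Then
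\[ P_{+-}=T-D,\qquad(F_\ell)_{+-}=\gamma T-D,\qquad(F_\ell)_{cc}\le P_{cc}, \]
and so $\rho''\ge\rho'$. Let $U$ be the sum of the squares of all negative pre-activations in the layer. Cauchy--Schwarz and $\tr P\le1$ give $T^2\le U$.

Put $\alpha=\min\{1,D/T\}$, with $\alpha=1$ if $T=0$. Replace each good neuron by three neurons with pre-activations
\[ \sqrt{1-\alpha}\,(h_+,h_-),\qquad\sqrt\alpha\,(h_+,0),\qquad\sqrt\alpha\,(0,h_-). \]
Replace each other neuron by $(h_+,0)$ and $(0,h_-)$. Then divide all pre-activations by $\sqrt{\cosh\rho'}$. Every new neuron is good, and the new pre-activations have Gram matrix $P^\sharp$. The Gram matrix $G$ of the new outputs has $G_{cc}=(F_\ell)_{cc}/\cosh\rho'$ and $G_{+-}=\gamma[T-D]^+$. It follows that, entrywise,
\begin{equation}\label{eq:G}
G\ge\cosh(\rho''-\rho')\,F_\ell^\sharp .
\end{equation}
On the diagonal this is the inequality $\cosh\rho''\ge\cosh\rho'\cosh(\rho''-\rho')$. Off the diagonal, the right side vanishes unless $\gamma T>D$, and in that case $\rho'=\rho''=0$.

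Use Step 1 to realize the new layer on a pair with Gram matrix $F^\sharp$. Then flip each new neuron of the form $(h_+,0)$ or $(0,h_-)$ whose nonzero entry is negative. All neurons stay good, and $G$ does not change. The two inputs have norm at most one, so the flipped rows had total squared norm at least $\alpha U/\cosh\rho'$. Also $\alpha U\ge\alpha T^2\ge\min\{D,T\}^2$. The flips therefore reduce the squared norm of the layer by at least
\[ g_\ell:=(1-\gamma^2)\min\{D,T\}^2/\cosh\rho'\in[0,1). \]
The resulting layer satisfies \eqref{eq:G} and has squared norm at most $(1-g_\ell)/\cosh(\rho-\rho')$.

\smallskip\noindent\textbf{Step 3: monotonicity.}
Suppose all neurons of a layer are good on a signed input pair $q_\pm$, and let $\tilde q_\pm$ have an entrywise larger Gram matrix. Each row $v$ has a sign $\sigma$ with $\ip{\sigma v}{q_c}\ge0$ for both $c$. For all $b_\pm\ge0$,
\[ \sum_cb_c\ip{\sigma v}{q_c}\le\|v\|\,\Big\|\sum_cb_cq_c\Big\|\le\|v\|\,\Big\|\sum_cb_c\tilde q_c\Big\| . \]
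By the minimax theorem, some $\tilde v$ with $\|\tilde v\|\le\|v\|$ satisfies $\ip{\sigma\tilde v}{\tilde q_c}\ge\ip{\sigma v}{q_c}$ for both $c$. The two signed outputs of the neuron keep their common sign and do not shrink. Hence there is a layer of no larger norm whose output Gram matrix on $\tilde q_\pm$ is entrywise at least the original one.

\smallskip\noindent\textbf{Step 4: chaining the layers.}
Start from $F_0^\sharp=I$. For each hidden layer in turn, take the layer from Step 2, rescale it to norm one, and apply Step 3. By induction and homogeneity, the first $\ell$ new layers have an output Gram matrix that is entrywise at least $\Lambda_\ell F_\ell^\sharp$, where
\[ \Lambda_\ell=\prod_{k\le\ell}\frac{\cosh(\rho(F_{k-1})-\rho(P_k))\,\cosh(\rho(P_k)-\rho(F_k))}{1-g_k}. \]
The output neuron is good and $\rho(P_L)=0$, so Steps 1 and 3 apply to it. We obtain a unit network whose value exceeds the original one by a factor of at least $\sqrt\Lambda$, where $\Lambda=\Lambda_{L-1}\cosh\rho(F_{L-1})$. Hence $\Lambda\le1+\xi$.

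Every factor of $\Lambda$ is at least one, so $g_\ell\le\xi$. Since $\cosh t\ge1+t^2/2$, the squared increments of the sequence $0=\rho(F_0),\rho(P_1),\rho(F_1),\dots$ sum to at most $2\xi$. There are fewer than $2L$ of them, so $\rho(P_\ell)\le2\sqrt{L\xi}\le1$. In layer $\ell$ this gives
\[ [D-T]^+\le\tfrac12\rho(P_\ell)\le\sqrt{L\xi},\qquad\min\{D,T\}^2\le\frac{\xi\cosh1}{1-\gamma^2}\le\frac{L\xi}{1-\gamma}. \]
As $D=[D-T]^++\min\{D,T\}$, the lemma follows.
\end{proof}

\subsection{Approximate sign consistency}\label{sec:near}

From here on, $X\lesssim Y$ means $X\le K^CY$ for an absolute constant $C$ that does not depend on $C_0$. We write $O(Y)$ for a quantity of norm $\lesssim Y$. Since $K\ge2$, this notation absorbs numerical constants and fixed powers of $L$, $1/\beta$ and $1/\gamma$. Write $\eps=\eps_0$.

Scale the inputs by a common factor so that $\|r\|=1$. By \eqref{eq:bal} all layers of $\theta$ have the same Frobenius norm, and we scale $\theta$ to make it one. The first equation of \eqref{eq:kkt} and the identities \eqref{eq:bal} still hold, with rescaled multipliers.

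Given signs, put $A_\ell=[V_\ell]^+$ and $N_\ell=[V_\ell]^-$ for $\ell\ge2$. Define $\hat\delta^\ell(S)$ like $\delta^\ell(S)$, with $A$ in place of $V$. Let $\bar\delta^\ell=(A_L\cdots A_{\ell+1})^\top$, with $\bar\delta^L=1$. All these vectors have norm at most one, and
\begin{equation}\label{eq:sand}
\beta\bar\delta^\ell\le\hat\delta^\ell(S)\le\bar\delta^\ell\qquad\text{for every pattern }S .
\end{equation}

\begin{lemma}\label{lem:near}
There are signs for which $\|N_\ell\|_F\lesssim K^{-C_0/8}$ for all $\ell\ge2$ and $\|\bar\delta^\ell\|\ge\beta/2$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
Take $\omega_c^2=\sum_{i\in I_c}r_i^2$. Given a unit network with first layer $W'$, let $W$ map each $x_i$ to $W'e_{y_i}/\omega_{y_i}$ and vanish on the orthogonal complement of the inputs. Then $(1-\eps)\|W\|_F^2\le\sum_ir_i^2\|Wx_i\|^2\le1$. This shows that $\tau^*\ge\sqrt{1-\eps}\,\Phi$.

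In the other direction, let $i_c$ minimize $\|W_1x_i\|$ over $I_c$. Replace the first layer of $\theta$ by the map $e_c\mapsto\omega_cW_1x_{i_c}/\sqrt{1+\eps}$. The result is a unit network, because $\sum_ir_i^2\|W_1x_i\|^2\le1+\eps$. Its value is at least $\tau(\theta)/\sqrt{1+\eps}\ge(1-\eps)^2\Phi$. Lemma~\ref{lem:two} with $\xi=5\eps$ gives $D_\ell\le\eta_0^2$ for all $\ell$, for some $\eta_0$ with $\eps\le\eta_0\lesssim K^{-C_0/4}$.

Let $\sigma_j$ be the sign of whichever of $h_j(e_+)$ and $-h_j(e_-)$ is larger in absolute value, breaking ties arbitrarily. Write $p_c^\ell,q_c^\ell$ for the signed coordinates of this two-input network, with weights $r=1$. Then $\|[q_c^\ell]^-\|\le\|[p_c^\ell]^-\|\le\eta_0$, and
\[ [p_c^{\ell+1}]^+\le A_{\ell+1}S_c^\ell[p_c^\ell]^++N_{\ell+1}[q_c^\ell]^- . \]
Iterating gives $p_c^L\le\ip{\hat\delta^1(S_c)}{[p_c^1]^+}+L\eta_0$. For the class with $\omega_c\ge1/\sqrt2$, this implies
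\[ \|\bar\delta^\ell\|\ge\|\bar\delta^1\|\ge(1-\eps)^2\beta/\sqrt2-L\eta_0\ge\beta/2 . \]

Now consider, in signed coordinates, the network with later layers $A_2,\dots,A_L$ and first-layer pre-activations
\[ [p_c^1]^++\frac{L\eta_0}{\beta\|\bar\delta^1\|^2}\,\bar\delta^1 . \]
All its signed pre-activations are nonnegative, so the standard patterns are admissible. By \eqref{eq:sand} its signed outputs are at least $p_c^L$. Its first layer has norm at most $1+O(\eta_0)$. The definition of $\Phi$ therefore gives $(1-\eps)^2\le(1+O(\eta_0))\prod_{\ell\ge2}\|A_\ell\|_F$. Hence $\|N_\ell\|_F^2=1-\|A_\ell\|_F^2\lesssim\eta_0$.
\end{proof}

\subsection{Exact sign consistency}\label{sec:exact}

We return to the $n$ examples and use the signs from Lemma~\ref{lem:near}. Choose $\eta$ with $\eps\le\eta\lesssim K^{-C_0/8}$ and $\|N_\ell\|_F\le\eta$ for all $\ell\ge2$. By taking $C_0$ large, we can make $\eta$ smaller than any fixed power of $1/K$. Telescoping gives $\|\delta^\ell(S)-\hat\delta^\ell(S)\|\le L\eta$ for every pattern. In particular $\|\delta_i^1\|\gtrsim1$. Since $1=\|V_1\|_F^2\ge(1-\eps)\sum_i\lambda_i^2\|\delta_i^1\|^2$, we have $\|\lambda\|\lesssim1$.

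Put $\nu_j=\|u_j\|=\|v_j\|$. Then $|\delta_{ji}|\le\nu_j$, so \eqref{eq:bal} gives
\begin{equation}\label{eq:nu}
\nu_j\le\sum_i\lambda_i|p_{ji}| .
\end{equation}

\paragraph{Step 1: nonnegative approximations of the features.}
For each $i$ fix an admissible pattern $S(i)$, and define
\[ \hat p_i^1=\lambda_i\E_i\hat\delta^1(S),\qquad\hat q_i^\ell=S(i)^\ell\hat p_i^\ell,\qquad\hat p_i^{\ell+1}=A_{\ell+1}\hat q_i^\ell . \]
We have $p_i^1=\sum_k(I+E)_{ik}\lambda_k\delta_k^1$. So the error $(\sum_i\|p_i^\ell-\hat p_i^\ell\|^2)^{1/2}$ is at most $(\eps+L\eta)\|\lambda\|$ for $\ell=1$. Each further layer adds at most $\eta\|\lambda\|$, so the error is $O(\eta)$ in every layer.

Let $Q^\ell$ and $\hat Q^\ell$ have columns $q_i^\ell$ and $\hat q_i^\ell$. For $\ell=0$ put $\hat Q^0=Q^0(I+E)^{-1/2}$, whose columns $\hat q_i^0$ are orthonormal. For $0\le\ell<L$ we then have
\begin{equation}\label{eq:Q}
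\|Q^\ell\|_2\le2,\qquad\|Q^\ell-\hat Q^\ell\|_2\lesssim\eta,\qquad(\hat Q^\ell)^\top\hat Q^\ell\ge0\ \text{ entrywise}.
\end{equation}

\paragraph{Step 2: few slopes are nonstandard.}
For a neuron $j$ in layer $\ell$, let $\bar p_j=(A_\ell\cdots A_2\bar\delta^1)_j$ and $\xi_j^2=\sum_i(p_{ji}-\hat p_{ji})^2$. Then $\beta^2\lambda_i\bar p_j\le\hat p_{ji}\le\lambda_i\bar p_j$. The lower bound gives $\beta^2\bar p_j\|\lambda\odot\one_{J_j}\|\le\xi_j$. The upper bound and \eqref{eq:nu} give $\nu_j\lesssim\bar p_j+\xi_j$. Summing over all hidden neurons,
\begin{equation}\label{eq:few}
\sum_j\nu_j^2\|\lambda\odot\one_{J_j}\|^2\lesssim\sum_j\xi_j^2\lesssim\eta^2 .
\end{equation}
Let $\Delta_i$ be the maximum of $\|\delta^\ell(S)-\hat\delta^\ell(S_{y_i})\|$ over all $\ell$ and all $S$ admissible for $i$. For such $S$ and $c=y_i$,
\[ \delta^\ell(S)-\delta^\ell(S_c)=(S^\ell-S_c^\ell)V_{\ell+1}^\top\delta^{\ell+1}(S)+S_c^\ell V_{\ell+1}^\top\big(\delta^{\ell+1}(S)-\delta^{\ell+1}(S_c)\big). \]
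The $j$-th entry of the first term is at most $\nu_j$ in absolute value, and it vanishes unless $i\in J_j$. Hence $\Delta_i^2\lesssim\eta^2+\sum_{j:\,i\in J_j}\nu_j^2$. By \eqref{eq:few},
\begin{equation}\label{eq:Delta}
\|\lambda\odot\Delta\|\lesssim\eta .
\end{equation}

\paragraph{Step 3: each neuron is an approximate singular pair.}
Fix a hidden layer $\ell$. For $t\in[\gamma,1]^n$ define
\[ \hat\delta_c=\hat\delta^{\ell+1}(S_c),\qquad\zeta_c(t)=\sum_{i\in I_c}\lambda_it_i\hat q_i^{\ell-1},\qquad M(t)=\hat\delta_+\zeta_+(t)^\top+\hat\delta_-\zeta_-(t)^\top . \]
Note that $\|M(t)\|_2\lesssim1$. For a neuron $j$ in this layer, take $t_i=\E_is_j$. Then \eqref{eq:kkt} reads
\[ v_j=\sum_i\lambda_i\,\E_i\big[s_j\ip{u_j}{\delta^{\ell+1}(S)}\big]\,q_i^{\ell-1},\qquad u_j=\sum_i\lambda_it_i\ip{v_j}{q_i^{\ell-1}}\,\delta_i^{\ell+1}. \]
Replacing the backward vectors by $\hat\delta_{y_i}$ changes each sum by at most $\nu_j\|Q^{\ell-1}\|_2\|\lambda\odot\Delta\|$. Replacing $q_i^{\ell-1}$ by $\hat q_i^{\ell-1}$ then changes it by at most $\nu_j\|\lambda\|\|Q^{\ell-1}-\hat Q^{\ell-1}\|_2$. By \eqref{eq:Q} and \eqref{eq:Delta}, $v_j=M(t)^\top u_j+O(\eta\nu_j)$ and $u_j=M(t)v_j+O(\eta\nu_j)$. Therefore
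\begin{equation}\label{eq:eig}
u_j=M(t)M(t)^\top u_j+O(\eta\nu_j).
\end{equation}

\paragraph{Step 4: a spectral gap for all $t$.}
Write $\zeta_c=\zeta_c(\one)$ and $\mu=\min_c\|\hat\delta_c\|\|\zeta_c\|$. By \eqref{eq:Q}, $\|\zeta_c(t)\|\le\|\zeta_c\|$. Since $M(t)$ is a sum of two matrices of rank at most one, all its singular values except the largest are at most $\mu$. We claim that
\begin{equation}\label{eq:gap}
\mu^2\le1-\beta^4/3 .
\end{equation}
In layer $\ell$ we have $\sum_j\nu_j^2=1$ and $\sum_j\|[u_j]^-\|^2\le\eta^2$. With \eqref{eq:few}, this yields a neuron $j$ with $\nu_j>0$, $\|[u_j]^-\|\lesssim\eta\nu_j$ and $\|\lambda\odot\one_{J_j}\|\lesssim\eta$. Assume $\sigma_j=+1$; otherwise exchange the two classes. The matrix $M(t)$ of this neuron is within $O(\eta)$ of
\[ M_*=\hat\delta_+\zeta_+^\top+\gamma\hat\delta_-\zeta_-^\top . \]
So the nonnegative vector $u=[u_j]^+/\nu_j$ satisfies $u=M_*M_*^\top u+O(\eta)$ and $\|u\|\ge1/2$. Let $b_c=\ip{u}{\hat\delta_c}$. These two facts give $b_++b_-\gtrsim1$, and \eqref{eq:sand} gives $\beta b_+\le b_-\le b_+/\beta$. Hence $b_+\gtrsim1$. Using $\ip{\zeta_+}{\zeta_-}\ge0$, $\ip{\hat\delta_+}{\hat\delta_-}\ge\beta\|\hat\delta_-\|^2$ and $\gamma\ge\beta$, we find
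\begin{align*}
b_++O(\eta)=\ip{M_*^\top\hat\delta_+}{M_*^\top u}
&\ge\|\hat\delta_+\|^2\|\zeta_+\|^2b_++\gamma^2\ip{\hat\delta_+}{\hat\delta_-}\|\zeta_-\|^2b_-\\
&\ge(1+\beta^4)\mu^2b_+ .
\end{align*}
Thus $\mu^2\le(1+O(\eta))/(1+\beta^4)$, which proves \eqref{eq:gap}.

\paragraph{Step 5: exact signs.}
Let $j$ be any neuron of layer $\ell$ with $\nu_j>0$, and let $M=M(t)$ be its matrix. By \eqref{eq:eig} and \eqref{eq:gap}, the top eigenvalue of $MM^\top$ is simple and positive. Moreover, up to sign, $u_j/\nu_j$ is within $O(\eta)$ of a unit top eigenvector $u^\circ$.

The vector $u^\circ$ lies in the span of $\hat\delta_\pm$, so it is not orthogonal to both. By \eqref{eq:sand} and \eqref{eq:Q}, $MM^\top$ preserves the cone generated by $\hat\delta_\pm$. Power iteration from one of the generators shows that we may take $u^\circ=\alpha_+\hat\delta_++\alpha_-\hat\delta_-$ with $\alpha_\pm\ge0$. Necessarily $\alpha_++\alpha_-\ge1$. So \eqref{eq:sand} and Lemma~\ref{lem:near} give $\ip{u^\circ}{\hat\delta^{\ell+1}(S)}\ge\beta^4/4$ for every pattern $S$. Consequently there is a sign $\chi_j$ with
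\begin{equation}\label{eq:chi}
\beta^5\nu_j/8\le\chi_j\delta_{ji}\le\nu_j\qquad\text{for all }i .
\end{equation}
This holds in every hidden layer. It also holds for the output neuron, with $\chi=\nu=1$.

The vector $(\chi_jp_{ji})_i$ equals $(Q^{\ell-1})^\top Q^{\ell-1}(\lambda_i\chi_j\delta_{ji})_i$. By \eqref{eq:Q} and \eqref{eq:chi}, it is within $O(\eta\nu_j)$ of a nonnegative vector. Together with \eqref{eq:nu}, this gives
\[ \sum_i\lambda_i[\chi_jp_{ji}]^-\lesssim\eta\nu_j,\qquad\sum_i\lambda_i[\chi_jp_{ji}]^+\ge\nu_j/2 . \]
For every neuron $k$ of layer $\ell+1$ with $\nu_k>0$, we conclude from \eqref{eq:kkt} and \eqref{eq:chi} that
\[ \chi_k(V_{\ell+1})_{kj}\chi_j=\sum_i\lambda_i(\chi_k\delta_{ki})(\chi_jq_{ji})\ge\nu_k\nu_j\big(\beta^6/16-O(\eta)\big)>0 . \]
Neurons with $\nu_j=0$ have no nonzero weights, and we give them $\chi_j=1$. Then $\theta$ is sign-consistent with the signs $\chi_j\sigma_j$.

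\subsection{Two neurons per layer suffice}\label{sec:width}

Take any widths that allow a normalized margin of at least $(1-\eps_0)\tau^*$. A global optimum of \eqref{eq:P} maximizes $\tau$ for these widths, because layers can be rescaled to equal norms without changing $f$. It is a KKT point, so it satisfies (b) and hence item 2.

Suppose the neurons of one sign in a layer have rows $\alpha_jv$, with $\alpha\ge0$ and $\alpha\ne0$, and outgoing columns $u_j$. Replace them by one neuron with row $\|\alpha\|v$ and column $\sum_j\alpha_ju_j/\|\alpha\|$. This preserves $f$ and increases no norm, and proportional rows of the next layer stay proportional. Neurons with zero rows can be deleted. Proceeding layer by layer, we reach width two without decreasing $\tau$. So the supremum of $\tau$ at width two is $\tau^*$, and it is attained by compactness. This completes the proof of Theorem~\ref{thm:main}.\qed

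\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

\paragraph{Part 1.}
With $r_i=1/\|x_i\|$ the diagonal of $E$ vanishes, and
\[ (|E|r)_i=r_i\sum_{k\ne i}r_k^2|\ip{x_i}{x_k}|\le\eps r_i . \]
The Schur test gives $\|E\|_2\le\eps$. Iterating $|E|r\le\eps r$ gives the other inequalities.

\paragraph{Part 2.}
Scale so that $\tr\Gamma=1$, write $\|\Gamma\|_2=1/D$, and take $r=\one$. For a unit vector $a\in\R^n$ we have $\sum_ia_ix_i\sim\mathsf N(0,\Gamma)$. By \cite[Lemma 1]{LM00}, its squared norm is within $2\sqrt{t/D}+2t/D$ of $1$ with probability at least $1-2e^{-t}$. Take $t=20n$ and a $\frac14$-net of the sphere of size at most $9^n$. The labels do not affect $\|E\|_2$. So for large $C$ we get $\|E\|_2\le\eps/4$ with probability at least $1-n^{-10}/2$.

Fix $i$ and let $Q=I-e_ie_i^\top$. For a word $c=(c_1,\dots,c_k)$ put
\[ w_c=\Pi_{c_1}Q\,E\Pi_{c_2}Q\cdots E\Pi_{c_k}Q\,\one,\qquad\zeta_c=\sum_{l\ne i}(w_c)_l\,y_lx_l . \]
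Both vectors are independent of $(x_i,y_i)$, and $|(Ew_c)_i|=|\ip{x_i}{\zeta_c}|$. With probability at least $1-2n^{-20k}$, this is at most $\|\zeta_c\|\sqrt{40k\log(n)/D}$. Summed over all $i$, $k$ and $c$, the failure probabilities are at most $n^{-10}/2$. If $\|E\|_2\le\eps/4$, then $\|\zeta_c\|\le\sqrt{2n}\,(\eps/4)^{k-1}$. Hence, with probability at least $1-n^{-10}$,
\[ \|E\|_2\le\eps/4\qquad\text{and}\qquad|(Ew_c)_i|\le\sqrt k\,(\eps/4)^k\quad\text{for all }i,k,c . \]
Finally, insert $I=Q+e_ie_i^\top$ after each $\Pi_{c_t}$, and group the terms by the last position at which $e_ie_i^\top$ is chosen:
\[ (E\Pi_{c_1}\cdots E\Pi_{c_k}\one)_i=\sum_{t=0}^k(E\Pi_{c_1}\cdots E\Pi_{c_t})_{ii}\,\big(Ew_{(c_{t+1},\dots,c_k)}\big)_i . \]
Here the first factor is $1$ for $t=0$, and the second is $1$ for $t=k$. The sum has absolute value at most $(k+1)\sqrt k\,(\eps/4)^k\le\eps^k$.\qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

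First let $m_1=2$, and number the examples so that $y_1=y_3=1$ and $y_2=y_4=-1$. Let $\mathcal U$ be the open set of networks with $y_if(x_i;\theta)>0$ for all $i$. On $\mathcal U$ the vectors $W_1x_i\in\R^2$ are nonzero, and vectors with opposite labels have different directions. Call $\theta\in\mathcal U$ \emph{interlaced} if the directions of $W_1x_1$ and $W_1x_3$ separate those of $W_1x_2$ and $W_1x_4$ on the circle. This property is locally constant on $\mathcal U$, and it is preserved by positive rescaling of the layers.

\paragraph{Interlaced networks are nonlinear.}
One of the two arcs between $W_1x_1$ and $W_1x_3$ has length at most $\pi$. So some convex combination $x$ of $x_1$ and $x_3$ has $W_1x$ equal to a nonnegative multiple of $W_1x_2$ or $W_1x_4$. Then $f(x;\theta)\le0$, and the positive region is not convex.

\paragraph{An interlaced network with large margin.}
Assume $\|r\|=1$. The inputs are linearly independent. We can therefore choose $W_1$ so that $\phi(W_1x_i)\in\{\pm e_1\}$ for $i\in I_+$ and $\phi(W_1x_i)\in\{\pm e_2\}$ for $i\in I_-$, with four different values at $i=1,\dots,4$. The choice of least norm has $\|W_1\|_F\le\sqrt2/\gamma$. Give $W_2$ the rows $e_1,-e_1,e_2,-e_2$, and give $W_3$ the row $(1,1,-1,-1)$. This third-layer neuron has pre-activation $(1-\gamma)y_i$ on $x_i$. If $L>3$, pass it to the output along a chain of unit weights. Set all other weights to zero.

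The network is interlaced and has $\tau\ge(1-\gamma)\gamma^{L-2}/(4\sqrt2)$. On the other hand, any network with unit layer norms and positive margin has $\tau^2\le\sum_ir_i^2\|W_1x_i\|^2\le3/2$. So our network has $\tau\ge\frac17(1-\gamma)\gamma^{L-2}\tau^*$.

\paragraph{The KKT point.}
The interlaced feasible points of \eqref{eq:P} form a nonempty closed set that is relatively open in the feasible set. A point of least norm in this set is a local optimum, and hence a KKT point. Comparing it with the network above, rescaled to equal layer norms and margin one, shows that it has the stated normalized margin.

For $m_1>2$, add first-layer neurons with zero incoming and outgoing weights. Their effect on $f(x_i;\cdot)$ is at most quadratic in the new weights. So wherever the narrow network is differentiable, the padded one is too, and its gradient is the old gradient padded with zeros. Thus padded Clarke subgradients are Clarke subgradients, and the padded point is a KKT point.

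\paragraph{Gradient flow.}
For $m_1=2$, the interlaced networks with $\loss<\log(2)/n$ form a nonempty open set. Gradient flow started there stays in $\mathcal U$, so it stays interlaced. By Theorem~\ref{thm:known} it has a limit direction, and this direction lies in $\mathcal U$. The limit is therefore interlaced as well.\qed

\end{document}
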